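\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CC}{\mathcal{C}}
\renewcommand{\labelitemi}{$\diamond$}

\title{Multi-Region Violation Certification for Linear Predict-Then-Optimize Pipelines\\ with an Instance-Optimal Number of Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auditing a decision pipeline means finding out how often, and on which inputs, it breaks a requirement. For linear predict-then-optimize pipelines under Gaussian noise, Birbil and Chi showed that independent scenarios need order $1/\nu$ solves to detect a violation rate $\nu$. They also gave a one-solve certificate, whose error bound is the probability that the optimal basis changes. We remove the restriction to one basis and determine how many solves an audit needs. If the basis regions have probabilities $\pi_i$, the governing quantity is $N(t)=\sum_i\min\{1,\pi_i/t\}$. Our algorithm estimates $\nu$ to any relative accuracy and samples the violation distribution in time polynomial in $N(\nu)$, $\log(1/\nu)$ and the size of the model. Conversely, on every pipeline whose violation criterion is not parallel to its cost, every adaptive auditor needs order $N(\nu)$ solves, even if each solve reveals a whole basis region. Under the strong exponential time hypothesis, reading the model itself does not allow a running time $N^{1-\kappa}$ for any $\kappa>0$. The algorithm also covers predicted costs, ReLU networks and tree ensembles.
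\end{abstract}

\section{Introduction.}

A predict-then-optimize pipeline turns observed features into a forecast and hands the forecast to an optimization model. A grid operator, for instance, predicts load and then dispatches generators at least cost. Noise in the features makes the decision random. An auditor wants the probability $\nu$ that the decision breaks a requirement, such as an emissions cap, together with representative inputs on which it does.

Birbil and Chi \cite{BC} studied this problem for linear pipelines under Gaussian noise. Their sample complexity theorem says that detecting a rate $\nu_0$ with error probability $\delta$ takes at least $\log(1/(2\delta))/(2\nu_0)$ independent scenarios. Their certificate avoids scenarios by extrapolating the optimal basis at the reference input. If the basis changes with probability at most $\varepsilon_0$, it gives the rate up to an additive error $\varepsilon_0$, and the violation distribution up to $O(\varepsilon_0/\nu)$ in total variation. Two questions remain.
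\begin{enumerate}
\item \emph{Basis changes.} When $\varepsilon_0>\nu$, the error allowance exceeds the rate. Can this regime, which \cite{BC} poses as its main open direction, be handled without drawing $1/\nu$ scenarios or listing exponentially many bases?
\item \emph{Adaptivity.} The lower bound does not cover an auditor who chooses inputs and uses sensitivity information. How many solves does such an auditor need on a given pipeline?
\end{enumerate}

In this paper, we answer both questions with one quantity. Let $\pi_1,\dots,\pi_K$ be the probabilities of the basis regions. The \emph{effective number of regions} at resolution $t>0$ is
\begin{equation}\label{eq:N}
N(t):=\sum_{i=1}^K\min\{1,\pi_i/t\}.
\end{equation}
It is close to one when a single region dominates, and it equals $1/t$ when all regions are small. The two results of \cite{BC} correspond to these two extremes. We show that $N$ gives the number of solves across the whole range, and that this number can be attained with polynomial overhead.

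\paragraph{Related Work.}
Multiparametric programming computes all basis regions \cite{GN}, but their number can be exponential even with one parameter \cite{Mur}. Closest to our algorithm is the work of Ji, Thomas and Tong \cite{JTT} and of Deng, Ji and Tong \cite{DJT}. They run Monte Carlo, store the regions already met, and call the solver only outside them. This makes the same solver calls as our method. However, every scenario is still generated and located, so observing one violation takes time of order $1/\nu$. Misra, Roald and Ng \cite{MRN} prove coverage guarantees for such sampling, with a sample size at least inversely proportional to the probability left uncovered; see also \cite{FBP}. For a given $N(\nu)$, we reduce the dependence on $1/\nu$ from linear to polylogarithmic. We also prove that the number of solver calls is optimal.

A second line of work designs importance samplers for particular geometries. Examples are an explicit union of half-spaces \cite{OMC}, the optimal value of a class of distribution networks \cite{BLN}, and piecewise linear predictors whose dominating points are found by mixed-integer programming \cite{BHLZ}. We need neither a list of half-spaces nor integer programming, and our guarantees are not asymptotic.

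Several of our tools are borrowed. Looking for a missing piece of a convex function inside the cells of the known pieces is the idea of the witness algorithm \cite{KLC}; we turn it into a partition that can be sampled. Skipping uneventful trials with exponential clocks comes from rejection-free Monte Carlo \cite{BKL}. The gamma estimator follows Huber \cite{Hub}, and the product estimator in the appendix follows \cite{DFK}. Realizing a piecewise affine map by a linear program is a theme of inverse parametric optimization \cite{HGL}. Averaging over hidden bumps is Bakhvalov's method (see \cite{MN}), and encodings of satisfiability like ours are standard in network verification \cite{Katz}.

Our contributions are as follows.
\begin{itemize}
\item We prove a lower bound in terms of $N$ for adaptive auditors, valid pipeline by pipeline (Theorem~\ref{thm:lower}). We also find the exact worst-case number of solves (Proposition~\ref{prop:worst}), and give a conditional time bound for algorithms that read the model (Proposition~\ref{prop:seth}).
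\item We show that the inputs outside any $n$ basis regions split into at most $nd$ explicit polyhedra, where $d$ is the number of constraints (Lemma~\ref{lem:cells}).
\item We obtain a relative-error certificate and a sampler with no small-perturbation or non-degeneracy assumption (Theorem~\ref{thm:main}). The running time is polynomial in $N$. For detection and sampling, the number of solves meets the lower bound up to a universal factor and an additive term that does not depend on the pipeline.
\end{itemize}

\section{Problem Setting.}

We use the model of \cite{BC}. An input $x\in\RR^p$ yields the prediction $\theta(x)=Bx+b\in\RR^d$ and the decision
\begin{equation}\label{eq:lp}
z(x):=\operatorname*{arg\,min}_{z\in\RR^m}\{c^\top z: Az\le\theta(x)\}.
\end{equation}
The input is Gaussian around a reference point $x_0$. Absorbing $x_0$ and a factor of the covariance into $B$ and $b$, we take its law to be $P=\mathcal N(0,I_p)$. The violation set, rate and distribution are
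\[
S:=\{x:w^\top z(x)\ge\gamma\},\qquad \nu:=P(S),\qquad Q:=P(\cdot\mid S).
\]

\begin{assumption}[Well-defined decisions]\label{ass}
For every $x\in\RR^p$, the program \eqref{eq:lp} has exactly one optimal solution.
\end{assumption}

All pipelines below satisfy Assumption~\ref{ass}. In \cite{BC}, uniqueness is required only at the reference input. To define $\nu$ exactly, one must then fix a rule for ties and infeasibility, and a standard rule gives Assumption~\ref{ass}. Add a variable $s\ge0$, relax the constraints to $Az-s\mathbf 1\le\theta(x)$, and minimize $(s,c^\top z,z_1,\dots,z_m)$ lexicographically.

Indeed, uniqueness at the reference input implies $c^\top y>0$ whenever $y\ne0$ and $Ay\le0$, so this minimum always exists. The edge directions of the feasible set come from a finite list determined by $A$. Hence the lexicographic minimizer is the unique minimizer of $s+\eta c^\top z+\sum_j\eta^{j+1}z_j$ for one small $\eta>0$, of polynomial encoding length when the data are rational. The decision is unchanged wherever it was already unique.

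\subsection{Basis Regions.}

\begin{lemma}[Regions]\label{lem:regions}
There are distinct affine functions $\ell_1,\dots,\ell_K$ such that $v(x):=c^\top z(x)=\max_i\ell_i(x)$ and every \emph{region} $R_i:=\{x:v(x)=\ell_i(x)\}$ has nonempty interior. On $R_i$, the decision equals an affine map $Z_i$, and
\begin{equation}\label{eq:region}
R_i=\{x:AZ_i(x)\le\theta(x)\}.
\end{equation}
If $x$ is interior to $R_i$, then $Z_i=A_\CB^{-1}\theta_\CB$ for any set $\CB$ of $m$ linearly independent constraints active at $z(x)$.
\end{lemma}

\begin{proof}
By duality, $v$ is a maximum of finitely many affine functions. Keep the distinct ones that equal $v$ on some open set. By continuity, their maximum is still $v$.

For $x,x'\in R_i$ and $\lambda\in[0,1]$, the point $\lambda z(x)+(1-\lambda)z(x')$ is feasible at $\lambda x+(1-\lambda)x'\in R_i$ and has the optimal cost there. By uniqueness, $z$ agrees with an affine map $Z_i$ on $R_i$, and $c^\top Z_i=\ell_i$. If $Z_i(x)$ is feasible at an arbitrary $x$, then $v(x)\le\ell_i(x)\le v(x)$. This proves \eqref{eq:region}.

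Finally, a slack in \eqref{eq:region} that vanishes at an interior point of $R_i$ vanishes identically, so $A_\CB Z_i=\theta_\CB$. Such a set $\CB$ exists because a unique optimum is a vertex.
\end{proof}

In particular, $z$ is continuous and the regions overlap only in null sets. With $\pi_i:=P(R_i)$, the function \eqref{eq:N} is nonincreasing and satisfies
\begin{equation}\label{eq:props}
N(t)=\min_{\CC\subseteq[K]}\Bigl(|\CC|+\frac1t\sum_{i\notin\CC}\pi_i\Bigr),\qquad N(t/a)\le aN(t)\quad(a\ge1).
\end{equation}
Thus $N(t)\le\min\{K,\,1/t,\,1+\varepsilon_0/t\}$ whenever some region has probability at least $1-\varepsilon_0$.

\subsection{Solves and Auditors.}

A \emph{solve} at $x$ returns a region $R_i\ni x$, as a set, and the map $Z_i$. On a boundary, it returns the region that contains $x+(\eta,\eta^2,\dots,\eta^p)$ for all small $\eta>0$. An \emph{auditor} is a randomized procedure that knows $P,c,w,\gamma$ and learns about $A,B,b$ through solves. It may choose the inputs adaptively and compute without limit between solves.

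\section{Hardness of Adaptive Auditing.}

Regions cannot be altered freely, because the optimal value must stay convex. We first show that violations can nevertheless be hidden in any set of regions without changing the others.

\begin{lemma}[Realization]\label{lem:real}
Let $y:\RR^p\to\RR^m$ be continuous, with $c^\top y=\max_{g\in G}g$ for a finite set $G$ of affine functions. Suppose that each polyhedron $F_g:=\{c^\top y=g\}$ is nonempty and that $y$ agrees on it with an affine map $y_g$. Then $y$ is the decision map of a pipeline with cost $c$.
\end{lemma}

\begin{proof}
Hoffman's bound \cite{Hof} says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. For $F_g$, that violation is $c^\top y(x)-g(x)$. The map $y-y_g$ is Lipschitz and vanishes on $F_g$. Hence, for a large constant $\Gamma$, the point $z=y(x)$ satisfies
\[
\|z-y_g(x)\|_\infty\le\Gamma\bigl(c^\top z-g(x)\bigr)\qquad\text{for all }g\in G
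\]
at every $x$. These constraints have the form required in \eqref{eq:lp}. If $x\in F_g$, any feasible $z$ obeys $c^\top z\ge c^\top y(x)+\|z-y(x)\|_\infty/\Gamma$. So $y(x)$ is the only optimum.
\end{proof}

\begin{lemma}[Planting]\label{lem:plant}
Consider a pipeline with $K\ge2$ and linearly independent $c,w$. Put $a_i:=P(R_i\setminus S)$. If $T\subseteq[K]$ and $\sum_{i\in T}a_i>\Delta$, then there is a second pipeline with the same $c,w,\gamma$ such that
\begin{enumerate}
\item[(i)] its violation set contains $S$ and has probability greater than $\nu+\Delta$;
\item[(ii)] any solve that returns $(R_i,Z_i)$ with $i\notin T$ on the first pipeline returns the same on the second.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi_i:=\max\{0,\min_{j\ne i}(\ell_i-\ell_j)\}$. This function is continuous, and positive exactly on the interior of $R_i$. For $\Lambda>0$, choose $u$ with $c^\top u=-1/3$ and $w^\top u=\Lambda$, and set
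\[
y(x):=z(x)+\sum_{i\in T}\psi_i(x)\,u.
\]
Call $x$ generic if the values $\ell_1(x),\dots,\ell_K(x)$ are distinct. At a generic point, let $\ell_i$ be the largest and $\ell_j$ the second largest. There
\begin{equation}\label{eq:plant}
(y,\ c^\top y)=\begin{cases}(Z_i,\ \ell_i),& i\notin T,\\ \bigl(Z_i+(\ell_i-\ell_j)u,\ (2\ell_i+\ell_j)/3\bigr),& i\in T.\end{cases}
\end{equation}

Form the list with entries $\ell_h$ for $h\notin T$, and $(2\ell_h+\ell_{h'})/3$ for $h\in T$ and $h'\ne h$. At a generic point, the entry in \eqref{eq:plant} is strictly the largest. This is clear if $i\notin T$. If $i\in T$, the entries with $h\ne i$ are at most $(2\ell_j+\ell_i)/3$, and among those with $h=i$ the choice $h'=j$ is strictly best.

Let $G$ consist of the entries that are largest at some generic point. By continuity, $c^\top y=\max_{g\in G}g$ everywhere. Each $F_g$ is a polyhedron with interior, so it is the closure of its generic points. At those points $g$ is the unique largest entry, so $y$ is given on $F_g$ by a single formula from \eqref{eq:plant}. Lemma~\ref{lem:real} yields a pipeline with decision map $y$ and regions $F_g$. For $i\notin T$ we have $F_{\ell_i}=R_i$, with $y=Z_i$ there, which gives (ii).

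Finally, $w^\top y=w^\top z+\Lambda\sum_{i\in T}\psi_i$. The new violation set contains $S$, and its probability tends to $\nu+\sum_{i\in T}a_i$ as $\Lambda\to\infty$. This gives (i).
\end{proof}

\begin{theorem}[Lower bound on every pipeline]\label{thm:lower}
Fix any pipeline with linearly independent $c,w$, violation set $S$ and rate $\nu$. Let $\Delta>0$, $\delta\in(0,1/8]$ and $L:=\log(1/\delta)$. Suppose an auditor accepts this pipeline with probability at least $1-\delta$. Suppose also that it accepts with probability at most $\delta$ each pipeline with the same $c,w,\gamma$ whose violation set contains $S$ and has probability greater than $\nu+\Delta$. Then its expected number $n$ of solves on the fixed pipeline satisfies
\[
n\ \ge\ \frac1{144}\Bigl[N(\Delta/L)-L\Bigl(12+\frac{\nu}{\Delta}\Bigr)\Bigr].
\]
\end{theorem}

\begin{proof}
Put $t:=\Delta/L$, $\bar a_i:=\min\{a_i,t\}$ and $N':=\sum_i\bar a_i/t$. Since $\sum_i(\pi_i-a_i)=\nu$, we have $N'\ge N(t)-\nu/t$. The claim is immediate if $N'<12L$ or $n>N'/8$, so assume neither holds. Then $K\ge N'>2$.

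For a fixed random seed of the auditor, let $O\subseteq[K]$ index the regions returned on the fixed pipeline. Call the seed good if the auditor accepts and $|O|\le4n$. By Markov's inequality, the seed is good with probability at least $1/2$.

Independently of the seed, put each index into $T$ independently with probability $r:=6L/N'\le1/2$. Given a good seed, $T$ avoids $O$ with probability at least $(1-r)^{4n}\ge e^{-8rn}$. The sum $W:=\sum_{i\in T\setminus O}\bar a_i$ is independent of that event. Its mean is $\mu\ge rt(N'-4n)\ge3\Delta$, and its variance is at most $t\mu$. Chebyshev's inequality gives
\[
\Pr(W\le\Delta)\le\frac{t\mu}{(2\mu/3)^2}\le\frac{3}{4L}\le\frac12.
\]

For each $T$ with $\sum_{i\in T}a_i>\Delta$, fix the pipeline of Lemma~\ref{lem:plant}. If the seed is good, $T$ avoids $O$ and $W>\Delta$, then the auditor receives the same answers on this pipeline and accepts it. Each such pipeline is accepted with probability at most $\delta$, so averaging over $T$ gives $\delta\ge e^{-8rn}/4$. Hence $8rn\ge L-\log4\ge L/3$, that is, $n\ge N'/144$.
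\end{proof}

\begin{corollary}[Three audit tasks]\label{cor:tasks}
Let $c,w$ be linearly independent, $\nu_0>0$, $\delta\le1/8$ and $L=\log(1/\delta)$.
\begin{enumerate}
\item[(a)] An auditor that tells $\nu=0$ from $\nu\ge\nu_0$ with error probability at most $\delta$ makes at least $(N(\nu_0/L)-12L)/144$ expected solves on every pipeline with $\nu=0$.
\item[(b)] Let $\varepsilon\le1/3$. An auditor that estimates $\nu$ within $\varepsilon\nu$ with probability $1-\delta$ whenever $\nu\ge\nu_0$ makes at least $N(3\varepsilon\nu/L)/144-L/\varepsilon$ expected solves on every such pipeline.
\item[(c)] An auditor whose output is within total variation $1/16$ of $Q^{\otimes k}$ whenever $\nu\ge\nu_0$ makes at least $N(\nu/k)/1152-k$ expected solves on every such pipeline.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $\Delta=\nu_0$. For (b), take $\Delta=3\varepsilon\nu$ and accept if the estimate is at most $(1+\varepsilon)\nu$. This works because $(1-\varepsilon)(1+3\varepsilon)\ge1+\varepsilon$. For (c), take $\Delta=15\nu/k$ and accept if all $k$ points lie in $S$. A pipeline with rate above $\nu+\Delta$ is accepted with probability at most $(1+15/k)^{-k}+1/16\le1/8$. Apply Theorem~\ref{thm:lower} with $\delta=1/8$, then use \eqref{eq:props} and $15/\log8\le8$.
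\end{proof}

In the worst case, adaptivity and sensitivity information do not save even one solve.

\begin{proposition}[Exact worst case]\label{prop:worst}
Let $\nu_0\in(0,1)$ and $\delta\in(0,1/2)$. An auditor that makes at most $M$ solves and tells $\nu=0$ from $\nu=\nu_0$ with error probability at most $\delta$ on all pipelines exists if and only if $(1-\delta)(1-\nu_0)^M\le\delta$.
\end{proposition}

\begin{proof}
For sufficiency, draw $M$ independent scenarios. If none violates, declare $\nu=0$ with probability $1-\delta$. In all other cases, declare $\nu=\nu_0$.

For necessity, let $p=1$, $c=(1,0)$, $w=(0,1)$ and $\gamma=1$. Let $v$ be convex with $K$ affine pieces, each of probability $1/K$. By Lemma~\ref{lem:real}, $(v,0)$ is the decision map of a pipeline, and its rate is zero. Plant violations in a uniformly random set $T$ of $\lfloor\nu_0K\rfloor+1$ regions. The new rate $P(\Lambda\sum_{i\in T}\psi_i\ge1)$ increases continuously from $0$ to $|T|/K>\nu_0$ as $\Lambda$ grows, so we can make it exactly $\nu_0$. For each seed, $T$ avoids the returned regions with probability at least $\prod_{j=0}^{M-1}(1-|T|/(K-j))$. This tends to $(1-\nu_0)^M$ as $K\to\infty$. Hence $\delta\ge(1-\delta)(1-\nu_0)^M$.
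\end{proof}

For $\nu_0\le1/2$, the condition forces $M\ge\log(1/(2\delta))/(2\nu_0)$. This recovers the bound of \cite{BC}, now for all adaptive auditors.

We next allow the algorithm to read $A,B,b$. The randomized strong exponential time hypothesis (SETH; see \cite{IP}) states that, for every $\kappa>0$, there is a $q$ such that $q$-SAT on $p$ variables has no bounded-error algorithm with running time $O(2^{(1-\kappa)p})$.

\begin{proposition}[Reading the model]\label{prop:seth}
Assume SETH and let $\kappa\in(0,1)$. No bounded-error algorithm that is given the rational data of a pipeline tells $\nu=0$ from $\nu\ge\nu_0$ in time $(1/\nu_0)^{1-\kappa}$ times a polynomial in the encoding length and $\log(1/\nu_0)$. The same holds with $N(\nu_0)$ in place of $1/\nu_0$ in the first factor.
\end{proposition}

\begin{proof}
Given a formula on $p$ variables, introduce a variable $z_C$ for each clause $C$, and one more variable $z_0$. Require $z_C\ge x_j$ if variable $j$ occurs positively in $C$, $z_C\ge-x_j$ if it occurs negatively, and $z_0\le z_C$ for all $C$. Minimize $2\sum_Cz_C-z_0$.

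At an optimum $z_0=\min_Cz_C$, and the resulting objective is strictly increasing in each $z_C$. So the optimum is unique, with each $z_C$ at its largest lower bound. For $x$ with no zero coordinate, $z_0\ge0$ holds exactly when the signs of $x$ satisfy the formula. With this violation condition, $2^p\nu$ is the number of satisfying assignments. Take $\nu_0=2^{-p}$. The last claim follows from $N(\nu_0)\le1/\nu_0$.
\end{proof}

\section{Geometry of the Unexplored Inputs.}

Suppose that we have met the regions in a \emph{catalog} $\CC\subseteq[K]$. Call an input \emph{informative} if it violates or lies outside all cataloged regions. We want to draw an informative input directly, even when such inputs are very rare. For arbitrary polyhedra, merely finding a point outside their union is NP-hard. For basis regions, convexity of the optimal value gives the complement a short description.

Write $s_{ij}(x):=\theta_j(x)-A_jZ_i(x)$ for the $j$-th slack in \eqref{eq:region}. For $i\in\CC$ and $j\in[d]$, define the \emph{cells}
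\begin{align*}
S_i&:=R_i\cap\{x:w^\top Z_i(x)\ge\gamma\},\\
U_{ij}&:=\bigl\{x:\ \ell_i(x)\ge\ell_h(x)\ \ \forall h\in\CC,\quad s_{ij'}(x)\ge0\ \ \forall j'<j,\quad s_{ij}(x)<0\bigr\}.
\end{align*}
We call the cells $U_{ij}$ \emph{unexplored}. The empty catalog has the single unexplored cell $\RR^p$.

\begin{lemma}[Cell decomposition]\label{lem:cells}
Let $\CC\ne\emptyset$. Up to a null set, the $d|\CC|$ polyhedra $U_{ij}$ partition $\RR^p\setminus\bigcup_{i\in\CC}R_i$. Consequently, the $(d+1)|\CC|$ cells partition the informative inputs.
\end{lemma}

\begin{proof}
For almost every $x$, a unique $i\in\CC$ maximizes $\ell_i(x)$ over $\CC$. If $x\in R_h$ for some $h\in\CC$, then $\ell_h(x)=v(x)\ge\ell_i(x)$, so $h=i$. Thus $x$ lies outside all cataloged regions exactly when it lies outside the single region $R_i$. By \eqref{eq:region}, this happens exactly when some $s_{ij}(x)$ is negative. The first such $j$ identifies the only unexplored cell that contains $x$. The remaining informative inputs are the violations in cataloged regions, and these form the sets $S_i$.
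\end{proof}

The cataloged regions need not be adjacent. We can therefore reach a likely region without crossing the many thin regions that may separate it from the reference input.

\section{Multi-Region Violation Characterization.}

\subsection{Skipping Uninformative Scenarios.}

Let independent scenarios from $P$ arrive at the times of a unit-rate Poisson process. Let $\tau_k$ be the arrival time of the $k$-th violation. If $\nu>0$, the violating scenarios are independent draws from $Q$, and $\nu\tau_k$ has the gamma distribution with shape $k$ and scale one. Algorithm~\ref{alg} reproduces this experiment while generating only the informative scenarios. A clock with rate zero takes the value $\infty$.

\begin{algorithm}[ht]
\caption{Scenario Generation with Skipping}\label{alg}
\begin{algorithmic}[1]
\Require sample count $k\ge1$, horizon $M\ge1$
\State $\CC\gets\emptyset$, \ $\tau\gets0$, \ start an empty list
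\While{the list has fewer than $k$ entries}
\State For each cell $C$ of $\CC$, draw an independent exponential clock $E_C$ with rate $P(C)$
\State Let $C^*$ have the smallest clock, and set $\tau\gets\tau+E_{C^*}$
\State \textbf{if} $\tau>M$ \textbf{then return} the list
\State Draw $X\sim P(\cdot\mid C^*)$
\State \textbf{if} $C^*$ is unexplored \textbf{then} solve at $X$ and add the region to $\CC$
\State \textbf{if} $X\in S$ \textbf{then} append $(\tau,X)$ to the list
\EndWhile
\State \textbf{return} the list
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Exactness]\label{prop:exact}
Let $\sigma:=\min\{M,\tau_k\}$, where $M=\infty$ is allowed if $\nu>0$. Algorithm~\ref{alg} can be coupled with the Poisson experiment so that it returns exactly the violations up to time $\sigma$ and makes one solve per region visited up to time $\sigma$. Its expected number of solves is at most $N(\max\{\nu/k,1/M\})$.
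\end{proposition}

\begin{proof}
In the experiment, catalog the regions visited so far. The catalog and the list of violations change only at informative arrivals. After each such arrival, the strong Markov property and Lemma~\ref{lem:cells} show that the future arrivals in the current cells form independent Poisson processes with rates $P(C)$ and locations $P(\cdot\mid C)$. One round of the algorithm draws the first of these arrivals. This gives the coupling.

By optional stopping, the expected number of arrivals in $R_i$ up to time $\sigma$ is $\pi_i\EE\sigma$. So $R_i$ is visited with probability at most $\min\{1,\pi_i\EE\sigma\}$. Sum over $i$ and use $\EE\sigma\le\min\{M,k/\nu\}$.
\end{proof}

The law of a round depends only on the informative set, which is determined by the answers to earlier solves. So Algorithm~\ref{alg} defines an auditor, and we can compare it with Corollary~\ref{cor:tasks}.
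\begin{enumerate}
\item \emph{Detection.} With $k=1$ and $M=L/\nu_0$, it misses a rate $\nu\ge\nu_0$ with probability at most $e^{-L}=\delta$. It uses at most $N(\nu_0/L)$ expected solves, which matches part (a).
\item \emph{Sampling.} With $M=\infty$, it returns $k$ exact samples from $Q$. It uses at most $N(\nu/k)$ expected solves, which matches part (c).
\end{enumerate}

\subsection{Polynomial-Time Implementation.}

It remains to draw the clocks without knowing the cell probabilities. From here on, the pipeline data are rational. We count operations on real numbers, including uniform random draws and evaluations of $\exp$, $\log$ and the standard normal distribution function $\Phi$. In this model, a linear program takes a number of operations polynomial in the encoding length of its constraint matrix \cite{VY}. We also use the following Gaussian case of the rounding and sampling theorems for log-concave densities.

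\begin{fact}[Lov\'asz and Vempala \cite{LV}]\label{fact}
Let a polytope $D\subseteq[-\rho,\rho]^p$ be given by rational inequalities, together with a ball of radius $r\le1$ inside it. For $\eta\in(0,1/2)$, one can draw a point within total variation $\eta$ of $P(\cdot\mid D)$ with a number of operations polynomial in the encoding length, $\rho$, $\log(1/r)$ and $\log(1/\eta)$.
\end{fact}

\begin{lemma}[Clocks]\label{lem:clock}
Let $C\subseteq\RR^p$ be given by rational linear inequalities, strict or weak, and let $\eta\in(0,1/2)$. There is a set $C'\subseteq C$ with $P(C\setminus C')\le\eta$ for which one can draw an exponential clock with rate $P(C')$ and, if $P(C')>0$, a point from $P(\cdot\mid C')$. Each draw has total variation error at most $\eta$ and takes a number of operations polynomial in the encoding length and $\log(1/\eta)$.
\end{lemma}

The proof is in the appendix. Given $\delta\in(0,1/2]$ and a finite $M$, the \emph{implemented algorithm} performs round $n$ by Lemma~\ref{lem:clock} with $\eta=\delta/(10n^2hM)$, where $h$ is the current number of cells.

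\begin{proposition}[Implementation]\label{prop:impl}
The implemented algorithm can be coupled with Algorithm~\ref{alg} so that, with probability at least $1-\delta/2$, both make the same solves and return the same list after the same number of rounds. Its first $n$ rounds take a number of operations polynomial in $n$, the encoding length, $\log M$ and $\log(1/\delta)$.
\end{proposition}

\begin{proof}
Suppose the runs agree before round $n$. An exact clock for $C$ is the minimum of independent clocks for $C'$ and $C\setminus C'$. Some clock of the second kind rings within time $M$ with probability at most $hM\eta$. Otherwise these clocks do not affect the round. Replacing the remaining $h$ clocks and the point by their approximations adds an error of at most $(h+1)\eta$. So the runs separate in round $n$ with probability at most $3hM\eta=3\delta/(10n^2)$. These terms sum to less than $\delta/2$.

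Round $n$ has at most $n(d+1)$ cells, each with at most $n+d$ inequalities. By Lemma~\ref{lem:regions}, their coefficients come from inverses of submatrices of $A$ and have polynomial encoding length. Lemma~\ref{lem:clock} now gives the operation count.
\end{proof}

\subsection{The Multi-Region Certificate.}

\begin{theorem}[Certificate for arbitrary perturbations]\label{thm:main}
Let $\nu_0,\varepsilon,\delta\in(0,1/2]$, let $k\ge5\varepsilon^{-2}\log(8/\delta)$ be an integer, and write $\nu_*:=\max\{\nu,\nu_0\}$. Run the implemented algorithm with $M=2k/\nu_0$. If it returns $k$ violations, the last at time $\tau_k$, report $\hat\nu:=k/\tau_k$. Otherwise report ``$\nu<\nu_0$''. With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(i)] The report is correct: $|\hat\nu-\nu|\le\varepsilon\nu$ in the first case, and $\nu<\nu_0$ in the second.
\item[(ii)] The program \eqref{eq:lp} is solved at most $4N(\nu_*/k)+\log(4/\delta)$ times.
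\item[(iii)] The total number of operations is at most a fixed polynomial in $N(\nu_*)$, $k$, $\log(1/\nu_0)$ and the encoding length.
\end{enumerate}
Moreover, if $\nu\ge\nu_0$, the returned inputs are jointly within total variation $\delta$ of $Q^{\otimes k}$.
\end{theorem}

\begin{proof}
We first analyze the Poisson experiment. If $\nu>0$, Chernoff's bounds for the gamma distribution give
\begin{equation}\label{eq:gamma}
k(1-2\varepsilon/3)\le\nu\tau_k\le k(1+\varepsilon),
\end{equation}
except with probability $e^{-2k\varepsilon^2/9}+e^{-k\varepsilon^2/3}\le\delta/4$. Since $\varepsilon\le1/2$, \eqref{eq:gamma} implies $|k/\tau_k-\nu|\le\varepsilon\nu$ and $\tau_k\le2k/\nu$. In particular, $\tau_k\le M$ when $\nu\ge\nu_0$. So (i) holds and $\sigma\le2k/\nu_*$. Both conclusions are immediate if $\nu=0$.

Let $V$ count the regions visited by the fixed time $2k/\nu_*$. It is a sum of independent indicators, and $\EE V\le2N(\nu_*/k)$ by \eqref{eq:props}. Hence
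\[
\EE e^V\le e^{(e-1)\EE V}\le e^{4N(\nu_*/k)}.
\]
By Markov's inequality, $V\le4N(\nu_*/k)+\log(4/\delta)$ except with probability $\delta/4$. Together with Proposition~\ref{prop:exact}, this gives (ii).

Every round but the last adds a region or a violation, so there are at most $V+k+1$ rounds. We have $N(\nu_*/k)\le kN(\nu_*)$ and $\log(4/\delta)\le k$. Proposition~\ref{prop:impl} therefore gives (iii), and transfers (i) and (ii) to the implemented algorithm, at a further loss of $\delta/2$. If $\nu\ge\nu_0$, the output equals the first $k$ violations of the experiment except with probability $\delta/4+\delta/2$. This proves the last claim.
\end{proof}

The algorithm needs no knowledge of $N$ or of the $\pi_i$. If the reference region has probability at least $1-\varepsilon_0$, then $N(\nu/k)\le1+k\varepsilon_0/\nu$. The ratio $\varepsilon_0/\nu$, which limits the accuracy in \cite{BC}, thus affects only the cost here.

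\subsection{Nonlinear Predictors and Predicted Costs.}

The discussion in \cite{BC} names two further departures from its closed form. The method extends to the following versions of both.

\begin{proposition}[Extensions]
Theorem~\ref{thm:main} holds in each of the following settings, with $N$ computed from the stated regions.
\begin{enumerate}
\item[(a)] The predictor is a rational ReLU network or an additive tree ensemble, and \eqref{eq:lp} has a unique optimum for every right-hand side. A region is a basis region within one activation pattern or one combination of leaves.
\item[(b)] The decision minimizes $(Bx+b)^\top z$ over a fixed simple polytope given by inequalities, and is unique for almost every $x$. The violation condition is any polynomial-time predicate of the decision. A region is the set of inputs for which one vertex is optimal.
\end{enumerate}
\end{proposition}

\begin{proof}
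The preceding proofs need only a partition of the informative inputs into polynomially many explicit polyhedra.

(a) The predictor is evaluated by at most $H$ binary tests, one per neuron or tree node. Given the earlier outcomes, each test is an affine inequality in $x$. A complete outcome sequence thus defines a polyhedron on which $\theta$ is affine. Within each such polyhedron that contains a cataloged region, apply Lemma~\ref{lem:cells}. Every other input has a unique shortest outcome prefix that no cataloged sequence extends. There are at most $H|\CC|$ such prefixes, and they define disjoint polyhedra.

(b) For a vertex $\zeta_i$, put $\ell_i(x):=-(Bx+b)^\top\zeta_i$. Its region is the set where $\ell_i$ is largest. Since the polytope is simple, this region is described by $m$ reduced-cost inequalities, each affine in $x$. The proof of Lemma~\ref{lem:cells} applies with these in place of the slacks. Each $S_i$ is either $R_i$ or empty.
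\end{proof}

\section{An Application Pipeline: Backup Generation under an Emissions Cap.}

We illustrate the gain on a family where $N$ can be bounded by hand. Each of $p$ sites has a standardized load $x_j$, and a backup generator covers any load above a margin $\alpha>0$:
\[
\min_z\ \sum_jz_j\quad\text{subject to}\quad z_j\ge x_j-\alpha,\quad z_j\ge0.
\]
The emission factors are $w_j\in[1,2]$ and the cap is $\gamma=\alpha$. Write $q:=\Phi(-\alpha)$. There are $2^p$ regions, one for each set of overloaded sites.

\paragraph{Earlier approaches.}
In the reference region all generators are off, so the single-region certificate returns zero. A violation needs either two overloaded sites or one load of at least $3\alpha/2$. Since $\Phi(-t)e^{t^2/2}$ is decreasing,
\[
\nu\le p^2q^2+p\,\Phi(-3\alpha/2)\le2p^2e^{-\alpha^2/2}q.
\]
For $\alpha=\lceil\sqrt p\,\rceil$, scenario generation therefore takes time exponential in $p$, with or without stored regions. This remains true if the scenarios are conditioned on leaving the reference region, an event of probability at least $q$. Listing all regions is exponential as well.

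\paragraph{The new certificate.}
The event $X_1\ge2\alpha$ is a violation. Also, four overloaded sites force $(X_1+\dots+X_4)/2\ge2\alpha$, so $\nu\ge\Phi(-2\alpha)\ge q^4$. In \eqref{eq:props}, take $\CC$ to be the regions with at most three overloaded sites. The others have total probability at most $\binom p4q^4$, so
\[
N(\nu)\le N(q^4)\le\sum_{j=0}^4\binom pj\le(p+1)^4.
\]
With $\nu_0=q^4$, Theorem~\ref{thm:main} gives the rate and samples in time polynomial in the encoding length, $\alpha$, $1/\varepsilon$ and $\log(1/\delta)$. The separable structure is used only in this calculation; the algorithm is not told about it.

\section{Discussion.}

\paragraph{What is optimal.}
For detection and sampling, the bounds on solves agree up to a universal factor and additive terms of order $\log(1/\delta)$ and $k$, respectively. For estimation alone, they agree in the same sense when $\varepsilon$ is fixed. As $\varepsilon\to0$, they can differ by a factor of order $1/\varepsilon$, and we do not close this gap. The running time is polynomial in $N$, while Proposition~\ref{prop:seth} excludes only exponents below one.

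\paragraph{Scope of the lower bound.}
Theorem~\ref{thm:lower} concerns auditors that learn through solves, and the planted pipelines may have many more constraints than the original. An algorithm that reads the model may do better on special instances; Proposition~\ref{prop:seth} shows, under SETH, that it cannot lower the exponent in general. We exclude $w$ parallel to $c$ because the violation set or its complement is then convex, and violations cannot be planted freely. The upper bounds cover that case too.

\paragraph{Practical cost.}
The implementation relies on Markov chain sampling, and we have not optimized the degree of the polynomial or run experiments. When $\varepsilon_0\ll\nu$, the closed form of \cite{BC} remains the cheaper tool.

\section{Conclusion.}

The number of solves needed to audit a linear pipeline is governed by its effective number of regions. Violations can be hidden in any set of regions that the auditor has not seen, which gives the lower bound. The unseen inputs split into few polyhedra, which lets an algorithm meet that bound in time polynomial in $N(\nu)$ and $\log(1/\nu)$. Two questions remain open: whether the running time can be made nearly linear in $N$, and whether a similar decomposition exists for convex quadratic programs.

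\appendix
\begin{center}\textbf{\large APPENDIX}\end{center}

\noindent\textbf{Proof of Lemma~\ref{lem:clock}.}
If an inequality that does not involve $x$ is false, then $C$ is empty and we are done. Otherwise, delete such inequalities and make the others weak. This changes $C$ by a null set.

\emph{Trimming.} Let $\rho:=\lceil\sqrt{2\log(4p/\eta)}\,\rceil$ and $D:=C\cap[-\rho,\rho]^p$. Then $P(C\setminus D)\le2pe^{-\rho^2/2}\le\eta/2$. Let $f$ be the number of inequalities of $D$, and let $r$ be a power of two in $[\eta/(4fp),\eta/(2fp)]$. A linear program decides whether $D$ contains a cube $y+[-r,r]^p$.

If it does not, every point of $D$ is within distance $r\sqrt p$ of one of $f$ hyperplanes. Then $P(D)\le fr\sqrt p\le\eta/2$, and we take $C'=\emptyset$. Otherwise we take $C'=D$, and Fact~\ref{fact} supplies the point. It remains to draw a clock with rate $\mu:=P(D)$. For now, assume that Fact~\ref{fact} gives exact draws.

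\emph{An unbiased estimate.} Put $\beta:=1+1/(6p\rho^2)$ and $s:=\lceil\log(2\rho/r)/\log\beta\rceil$, and let
\[
D_j:=D\cap\bigl(y+\beta^j[-r,r]^p\bigr),\qquad j=0,\dots,s.
\]
Then $D_s=D$, and the probability of the cube $D_0$ is computed from $\Phi$. The map $x\mapsto y+(x-y)/\beta$ sends $D_j$ into $D_{j-1}$. Its Jacobian is $\beta^{-p}\ge e^{-1/6}$, and it changes $\|x\|^2/2$ by at most $2p\rho^2(\beta-1)=1/3$. Hence $q_j:=P(D_{j-1})/P(D_j)\ge e^{-1/2}>1/2$.

The number of draws from $P(\cdot\mid D_j)$ needed to hit $D_{j-1}$ is geometric with mean $1/q_j$. Let $Y_j$ be the average of $n\ge s$ such counts, all independent, and set $Y:=P(D_0)\prod_{j=1}^sY_j$. Then
\[
\EE Y=\mu,\qquad \EE Y^2=\mu^2\prod_{j=1}^s\Bigl(1+\frac{1-q_j}{n}\Bigr)\le e\mu^2.
\]
Put $\xi:=\eta^2/64$. By Chernoff's bound for geometric variables, some $n=O(s^2\log(s/\xi))$ ensures that $|q_jY_j-1|\le1/(2s)$ for all $j$, except with probability $\xi$. On this event, $\mu/2\le Y\le2\mu$.

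\emph{Thinning.} Draw $Y$ once and set $\lambda:=4Y$. Except with probability $\xi$, we have $2\mu\le\lambda\le8\mu$; fix such a $\lambda$. Add up independent exponential variables with rate $\lambda$. After each one, draw a fresh $Y$ and stop with probability $\min\{1,Y/\lambda\}$. The sum is exponential with rate $\mu':=\EE\min\{Y,\lambda\}$. By the Cauchy--Schwarz inequality,
\[
\mu\ge\mu'\ge\mu-\EE\bigl[Y\mathbf 1_{\{Y>2\mu\}}\bigr]\ge\mu\bigl(1-\sqrt{e\xi}\bigr)\ge\mu(1-\eta/4).
\]
Since $\mu'e^{-\mu't}\ge(\mu'/\mu)\,\mu e^{-\mu t}$ for $t\ge0$, the exponential laws with rates $\mu'$ and $\mu$ are within total variation $\eta/4$.

\emph{Operation count.} The thinning loop stops with probability $\mu'/\lambda\ge1/16$ at each trial, and each geometric count stops with probability at least $1/2$. Cutting off all these loops after polynomially many trials therefore changes the output with probability at most $\eta/4$. The number of calls to Fact~\ref{fact} is then bounded by a polynomial $F$. Running each call with accuracy $\eta/(4F)$ adds an error of at most $\eta/4$. The total error is at most $\xi+3\eta/4<\eta$. \hfill$\square$

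\end{document}
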